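\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\let\labelindent\relax
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\vl}{\underline{v}}
\newcommand{\vu}{\overline{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf
Sharp Speed Bounds for Controllability to Equilibria of the Fokker-Planck Equation with Zero-Flux Boundary Condition
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the least speed with which a drift field can steer a swarm of reflected diffusions exactly to a target density $f$. The target is Lipschitz and bounded below by a positive constant. On any bounded convex domain, we show that every probability measure $\mu$ can be steered to $f$ in any time $T$ with speed at most $W_\infty(\mu,f)/T+\|\nabla\log f\|_\infty$, where $W_\infty$ is the $\infty$-Wasserstein distance. Neither coefficient can be lowered, even on an interval. On the unit interval, the second term is the speed $M$ needed to hold $f$ at rest. There we prove, for nonconstant $f$, that this speed alone suffices to reach $f$ from every initial measure in a finite time depending only on $f$, unless $f'/f=\pm M\sgn\sin(k\pi x)$ for an integer $k\geq1$. For these exceptional targets, the additional speed needed in the worst case has exact order $\exp(-(k^2\pi^2+M^2/4)T)$ as $T\to\infty$. The classification rests on an estimate for one-dimensional parabolic equations in which only the negative part of the solution is observed, on a measurable set.
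\end{abstract}

\section{INTRODUCTION}

The distribution of a large population of identical noisy agents is described by a Fokker-Planck equation, whose drift field is the velocity command sent to the agents. If the agents are confined to a bounded region, the equation carries a zero-flux boundary condition. Real agents also have a top speed. It therefore matters both whether a target distribution can be reached and how large a drift this requires.

Steering a diffusion between two distributions with a drift of finite energy is a classical problem, related to Schr\"odinger bridges. It was studied on $\mathbb{R}^d$ in \cite{blaquiere,daipra}, on the torus in \cite{porretta}, and with reflection in \cite{caluya}. Local controllability with a localized drift was proved in \cite{duprez} under Dirichlet conditions, and drifts with a scalar control were considered in \cite{acu}.

The closest works to this paper concern bounded drifts. Elamvazhuthi, Kuiper, and Berman \cite{ekb} proved that on $(0,1)$ any square-integrable probability density can be steered in any time, by a bounded drift, to any density $f\in W^{2,\infty}$ with a positive lower bound. With Kawski \cite{ekkb}, they extended this to $f\in W^{1,\infty}$ and to multi-dimensional domains, including convex ones. These results do not determine how small the bound can be. For heat equations with additive controls, large-time controllability under constraints is known when the control that sustains the target lies strictly inside the constraint set \cite{ltz,pighin}; see \cite{ptz} for approximate controllability with nonnegative controls. The critical case, in which this control lies on the boundary of the constraint set, was settled for finite-dimensional linear systems by Saperstone and Yorke \cite{sy} and Brammer \cite{brammer}.

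In this work, we give a sharp quantitative form of the main theorem of \cite{ekb} (see Theorem \ref{maintheo}). Let $f$ be a Lipschitz density with a positive lower bound, and let $M_f=\|\nabla\log f\|_\infty$. On a bounded convex domain, we steer any probability measure $\mu$ to $f$ in time $T$ with speed at most $W_\infty(\mu,f)/T+M_f$. For $\mu\neq f$, this bound is asymptotically exact as $T\to0$. On $(0,1)$, we then settle the critical case, in which the speed limit equals the speed $M_f>0$ needed to hold $f$. The target can still be reached from every initial measure in large time, except when the graph of $\log f$ is a zigzag with slopes $\pm M_f$ and pieces of equal length. For example, the density proportional to $e^{-M|x-a|}$, with $M>0$ and $a\in[0,1]$, can be reached from every initial measure under the limit $|v|\leq M$ if and only if $a\notin\{0,\frac12,1\}$. This follows from a criterion of Brammer's type for measurable pointwise bounds on the drift (Theorem \ref{thm:criterion}).

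Several ingredients come from earlier work. Smoothing a transport path by the heat flow is used for the Schr\"odinger problem in \cite{baradat}, and the link between gradient estimates and Wasserstein bounds is described in \cite{kuwada}. The drift that reverses the heat flow is the one in the time reversal of diffusions \cite{anderson,cattiaux}. As in \cite{ekb}, we prescribe a flux and divide it by the density. The main new tool is Theorem \ref{thm:onesided}. Observability estimates from measurable sets, such as \cite{apraiz,aewz} and the recent \cite{zhu,wangzhang}, observe the absolute value of the solution. At the speed limit the drift can be perturbed in only one direction, so we can observe only one sign of the solution. Our proof combines a local comparison argument with an elimination of exponentials in the manner of Tur\'an \cite{turan} and an iteration in the manner of Lebeau and Robbiano \cite{lr} and Miller \cite{miller}.

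\section{PROBLEM FORMULATION}

Let $\Omega\subset\mathbb{R}^d$ be a bounded convex open set, and let $\mathcal{P}$ be the set of Borel probability measures on $\overline\Omega$. The position of an agent obeys the reflected SDE \cite{tanaka}
\begin{equation}
\label{eq:SDE}
dX(t)=v(X(t),t)\,dt+\sqrt2\,dB(t)+dK(t),
\end{equation}
where $X(0)$ has law $\mu\in\mathcal{P}$, $B$ is a Brownian motion, and $K$ is the normal reflection term that keeps $X$ in $\overline\Omega$. A {\it control} is a bounded Borel vector field $v$. The density $y$ of $X(t)$ solves
\begin{equation}
\label{eq:FP}
\begin{aligned}
&y_t=\Delta y-\nabla\cdot(vy) &&\text{in }\Omega\times(0,T],\\
&\mathbf{n}\cdot(\nabla y-vy)=0 &&\text{on }\partial\Omega\times(0,T],\\
&y(0)=\mu.
\end{aligned}
\end{equation}
We identify densities with the measures that they define, and we say that $v$ {\it steers} $\mu$ to $y(T)$ in time $T$.

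A {\it target} is a probability density $f\in W^{1,\infty}(\Omega)$ with $\inf f>0$. Throughout, we write
\[
b=\nabla f/f,\qquad M_f=\|b\|_\infty .
\]
The control $v=b$ holds $f$ at rest.

\begin{problem}
\label{prob:cost}
Given $T>0$, $\mu\in\mathcal{P}$, and a target $f$, estimate the least speed
\[
V(T,\mu,f)=\inf\|v\|_\infty,
\]
where the infimum is over all controls that steer $\mu$ to $f$ in time $T$.
\end{problem}

When $\Omega=(0,1)$, a stationary solution has zero flux everywhere, so $b$ is the only control that holds $f$. A swarm that must reach $f$ and remain there thus needs speed at least $M_f$. Whether this speed suffices is the case $\vu=-\vl=M_f$ of the next problem.

\begin{problem}
\label{prob:constr}
Let $\Omega=(0,1)$, let $f$ be a target, and let $\vl,\vu\in L^\infty(0,1)$ satisfy
\begin{equation}
\label{eq:constr}
\vl\leq b\leq\vu \ \text{ a.e.},\qquad |\{\vl<\vu\}|>0 .
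\end{equation}
Call a control admissible if $\vl(x)\leq v(x,t)\leq\vu(x)$ a.e. Determine whether every $\mu\in\mathcal{P}$ can be steered to $f$ in finite time by an admissible control.
\end{problem}

\section{PRELIMINARIES AND NOTATION}

We write $r_\pm=\max\{\pm r,0\}$, and $|E|$ for the Lebesgue measure of $E$. The distance $W_\infty(\mu,\mu')$ is the least $R$ for which there are random variables $\xi,\xi'$ with laws $\mu,\mu'$ and $|\xi-\xi'|\leq R$ almost surely. By weak compactness of couplings, this minimum is attained and $W_\infty$ is weakly lower semicontinuous.

We recall some standard facts on reflected diffusions \cite{tanaka,basshsu}. Let $(P_t)_{t\geq0}$ be the Neumann heat semigroup of $\Omega$, which is the transition semigroup of \eqref{eq:SDE} with $v=0$. It has a symmetric kernel that is continuous on $(0,\infty)\times\overline\Omega\times\overline\Omega$, and $P_t\psi$ is smooth in $\Omega$ for bounded $\psi$ and $t>0$. Suppose that $X$ and $X'$ are reflected processes driven by the same Brownian motion, with drifts $\beta(t)$ and $\beta'(t)$. Convexity gives $(X-X')\cdot(dK-dK')\leq0$, and hence
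\begin{equation}
\label{eq:coupling}
|X(t)-X'(t)|\leq|X(0)-X'(0)|+\int_0^t|\beta-\beta'|\,ds .
\end{equation}
Taking zero drifts, we obtain
\begin{equation}
\label{eq:grad}
|\nabla P_t\psi|\leq P_t|\nabla\psi|\quad\text{in }\Omega
\end{equation}
for $\psi\in C^1(\mathbb{R}^d)$, and then by mollification for all Lipschitz $\psi$. A standard consequence \cite[Sec.~4.7]{bgl} is
\begin{equation}
\label{eq:grad2}
\|\nabla P_t\psi\|_\infty\leq(2t)^{-1/2}\|\psi\|_\infty .
\end{equation}

A {\it mild solution} of \eqref{eq:FP} is a jointly measurable family of probability densities $y(t)$, $0<t\leq T$, such that
\begin{multline}
\label{eq:mild}
\int_\Omega\psi\,y(t)\,dx=\int P_t\psi\,d\mu\\
+\int_0^t\!\!\int_\Omega\nabla P_{t-s}\psi\cdot v(s)\,y(s)\,dx\,ds
\end{multline}
for every Lipschitz $\psi$ and every $t\in(0,T]$. There is at most one, by \eqref{eq:grad2} and Gronwall's inequality in $L^1(\Omega)$. Girsanov's theorem provides a weak solution of \eqref{eq:SDE}, and its marginal densities satisfy \eqref{eq:mild}. Mild solutions on consecutive time intervals can be concatenated. For $\mu\in L^2(\Omega)$, the mild solution is the usual solution in $C([0,T];L^2(\Omega))$.

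The remaining notation is for $\Omega=(0,1)$ and a fixed target $f$. We set
\[
\ip{p}{q}=\int_0^1\frac{p\,q}{f}\,dx,\qquad\|p\|=\ip{p}{p}^{1/2},
\]
and equip $L^2(0,1)$ with this inner product. The Sturm-Liouville operator
\[
Lu=u''-bu'=f\,(u'/f)',\qquad \mathcal{D}(L)=H^2\cap H^1_0,
\]
is self-adjoint and generates a contraction semigroup $S(t)$, which is compact for $t>0$. Let $(e_n)_{n\geq1}$ be an orthonormal basis with $Le_n=-\lambda_ne_n$ and $0<\lambda_1<\lambda_2<\cdots$. By Sturm's theorem, $e_n$ has exactly $n-1$ zeros in $(0,1)$, all simple. An {\it eigenfunction of index $n$} is a nonzero real multiple of $e_n$. The letters $c,C$ denote positive constants that may change from line to line and never depend on the initial datum.

\section{CONTROLLABILITY ANALYSIS}

This section leads up to the main result, Theorem \ref{maintheo}. We begin with two constructions that work on every bounded convex domain. The first moves the mass into place but lets it diffuse on the way. The second undoes the diffusion.

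\begin{lemma}
\label{lem:transport}
Let $\mu\in\mathcal{P}$, let $f$ be a target, and let $T_1>0$. There is a control with $\|v\|_\infty\leq W_\infty(\mu,f)/T_1$ that steers $\mu$ to $P_{T_1}f$ in time $T_1$.
\end{lemma}
\begin{proof}
Let $(\xi,\xi')$ be an optimal coupling of $\mu$ and $f$. Set $u=(\xi'-\xi)/T_1$, so that $|u|\leq R:=W_\infty(\mu,f)/T_1$. Let $\rho_s$ be the law of $\xi_s=\xi+su$, and define $y(s)=P_s\rho_s$. Almost surely $\xi'\in\Omega$, and therefore $\xi_s\in\Omega$ for $0<s\leq T_1$.

For a bounded Borel function $\Psi_s(x)$ that is Lipschitz in $x$ uniformly in $s$, put
\[
\ell(\Psi)=\int_0^{T_1}\mathbb{E}\big[u\cdot(\nabla P_s\Psi_s)(\xi_s)\big]\,ds .
\]
By \eqref{eq:grad} and the symmetry of the kernel,
\[
|\ell(\Psi)|\leq R\int_0^{T_1}\!\!\int_\Omega|\nabla\Psi_s|\,y(s)\,dx\,ds .
\]
Thus $\ell$ is a linear functional of $\nabla\Psi$, of norm at most $R$ on a subspace of $L^1(y\,dx\,ds;\mathbb{R}^d)$. By the Hahn-Banach theorem, there is a Borel field $v$ with $|v|\leq R$ such that $\ell(\Psi)=\iint\nabla\Psi\cdot v\,y\,dx\,ds$ for all such $\Psi$.

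Given a Lipschitz $\psi$ and $t\leq T_1$, take $\Psi_s=P_{t-s}\psi$ for $s<t$ and $\Psi_s=0$ otherwise. Then
\[
\ell(\Psi)=\int_0^t\mathbb{E}\big[u\cdot\nabla P_t\psi(\xi_s)\big]ds=\int P_t\psi\,d(\rho_t-\mu).
\]
Since $\int P_t\psi\,d\rho_t=\int\psi\,y(t)\,dx$, this is \eqref{eq:mild}. Finally, $y(T_1)=P_{T_1}f$.
\end{proof}

\begin{lemma}
\label{lem:reverse}
Let $f$ be a target and let $T_1,T_2>0$. There is a control with $\|v\|_\infty\leq(1+T_1/T_2)M_f$ that steers $P_{T_1}f$ to $f$ in time $T_2$.
\end{lemma}
\begin{proof}
Let $\kappa=T_1/T_2$ and define
\[
y(s)=P_{\kappa(T_2-s)}f,\qquad v=(1+\kappa)\nabla y/y .
\]
Since $|\nabla f|\leq M_ff$, estimate \eqref{eq:grad} gives $|\nabla y|\leq M_fy$, which is the bound on $v$. For $0<s<t$,
\[
\frac{d}{ds}\int_\Omega(P_{t-s}\psi)\,y\,dx=(1+\kappa)\int_\Omega\nabla P_{t-s}\psi\cdot\nabla y\,dx .
\]
Integration over $(0,t)$ gives \eqref{eq:mild}.
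\end{proof}

From here until Theorem \ref{maintheo}, $\Omega=(0,1)$ and $f$ is a fixed target. We need two results on the operator $L$, of which the first is classical in nature.

\begin{restatable}{lemma}{speclemma}
\label{lem:spec}
There are $c,C>0$, depending only on $f$, with the following properties.

(a) $cn^2\leq\lambda_n\leq Cn^2$ and $\lambda_{n+1}-\lambda_n\geq c$ for all $n$.

(b) $\int_I|e_n|\,dx\geq cN^{-4}$ whenever $n\leq N$ and $I\subset[0,1]$ is an interval of length $1/N$.

(c) For $h\in L^2(0,1)$, the map $t\mapsto S(t)h$ is smooth from $(0,\infty)$ to $W^{2,\infty}(0,1)$, and $\|S(t)h\|_{C^1}\leq Ct^{-3/4}\|h\|$.
\end{restatable}

\begin{restatable}{theorem}{onesided}
\label{thm:onesided}
Let $E\subset(0,1)$ be measurable with $|E|>0$. There is a constant $C_E$, depending only on $f$ and $E$, such that every $\phi(t)=S(t)\phi_0$ with $\phi_0\in L^2(0,1)$ satisfies
\[
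\|\phi(1)\|\leq C_E\Big(\|\phi(2)\|+\int_0^2\!\!\int_E\phi_-\,dx\,dt\Big).
\]
\end{restatable}

Both are proved in the appendix. Theorem \ref{thm:onesided} says that a solution cannot decay very fast unless it is substantially negative on $E$. It will supply the compactness that is automatic in Brammer's finite-dimensional setting.

The operator $L$ enters through the distribution function. For a measurable family of probability densities $y(t)$ and for $\mu\in\mathcal{P}$, we define
\begin{equation}
\label{eq:z}
\begin{aligned}
z(x,t)&=\int_0^x\big(y(x',t)-f(x')\big)dx',\\
z_0(x)&=\mu([0,x])-\int_0^xf(x')\,dx' .
\end{aligned}
\end{equation}
Both functions are bounded by $1$ in absolute value. The next lemma turns \eqref{eq:FP} into the equation $z_t=Lz+(b-v)y$.

\begin{lemma}
\label{lem:cdf}
If $y$ is the mild solution of \eqref{eq:FP}, then for all $n$ and $t$,
\begin{multline}
\label{eq:modes}
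\ip{z(t)}{e_n}=e^{-\lambda_nt}\ip{z_0}{e_n}\\
+\int_0^te^{-\lambda_n(t-s)}\ip{(b-v(s))y(s)}{e_n}\,ds .
\end{multline}
Conversely, a bounded measurable family of probability densities that satisfies \eqref{eq:modes} for all $n$ and $t$ is the mild solution.
\end{lemma}
\begin{proof}
Condition \eqref{eq:mild} is equivalent to requiring that
\begin{equation}
\label{eq:weak}
\int_0^1\psi\,y(t)\,dx=\int\psi\,d\mu+\int_0^t\!\!\int_0^1(\psi''+v\psi')y\,dx\,ds
\end{equation}
for all $t$ and all $\psi\in W^{2,\infty}$ with $\psi'(0)=\psi'(1)=0$. Indeed, for $\psi=\cos(j\pi x)$ the two identities are forms of the same scalar ODE. Each then extends to its full class of test functions by taking Fej\'er means of the cosine series.

The function $\chi=f\psi'$ ranges over all Lipschitz functions that vanish at $0$ and $1$, and
\[
\psi''+v\psi'=\big(\chi'+(v-b)\chi\big)/f .
\]
We also have $\int\psi\,(y-f)\,dx=-\ip{z}{\chi}$, the same identity for $\mu$ and $z_0$, and $\ip{y}{\chi'}=\ip{z_x}{\chi'}$. Hence \eqref{eq:weak} is equivalent to
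\[
\ip{z(t)-z_0}{\chi}=\int_0^t\big(\ip{(b-v)y}{\chi}-\ip{z_x}{\chi'}\big)ds .
\]
Since $\ip{z_x}{e_n'}=\lambda_n\ip{z}{e_n}$, the case $\chi=e_n$ is equivalent to \eqref{eq:modes}. If $y$ is bounded, these cases imply all others, because the $e_n$ span a dense subspace of $H^1_0$.
\end{proof}

Now fix bounds $\vl,\vu$ that satisfy \eqref{eq:constr}. We call an eigenfunction $e$ {\it blocking} if
\begin{equation}
\label{eq:blocking}
b=\vu\ \text{ a.e. on }\{e>0\},\quad b=\vl\ \text{ a.e. on }\{e<0\}.
\end{equation}
Equivalently, $H(e)=0$, where
\[
H(\phi)=\ip{\vu-b}{\phi_+}+\ip{b-\vl}{\phi_-}=\max_{\vl\leq w\leq\vu}\ip{w-b}{\phi}.
\]
The functional $H$ is nonnegative, continuous, and positively homogeneous on $L^2(0,1)$. Let $k$ be the least index of a blocking eigenfunction, with $k=\infty$ if there is none. Let $Y$ be the closed span of $\{e_n:n<k\}$, and let $\Pi$ be the orthogonal projection onto $Y$.

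\begin{lemma}
\label{lem:obs}
There are $T_0,C_0>0$ such that
\begin{equation}
\label{eq:obs}
\|S(T_0)\phi_0\|\leq C_0\int_0^{T_0}H(S(t)\phi_0)\,dt
\end{equation}
for all $\phi_0\in Y$.
\end{lemma}
\begin{proof}
By \eqref{eq:constr}, there is $\delta>0$ for which one of the sets $\{b-\vl\geq\delta\}$ and $\{\vu-b\geq\delta\}$ has positive measure. Apply Theorem \ref{thm:onesided} on that set, to $\phi$ in the first case and to $-\phi$ in the second. Every $\phi(t)=S(t)\phi_0$ then satisfies
\begin{equation}
\label{eq:apriori}
\|\phi(1)\|\leq C\Big(\|\phi(2)\|+\int_0^2H(\phi(t))\,dt\Big).
\end{equation}

Suppose that \eqref{eq:obs} fails with $T_0=C_0=j$ for every integer $j\geq2$. Normalize the corresponding solutions $\phi_j$, which take values in $Y$, by $\|\phi_j(2)\|=1$. Since $\|\phi_j(j)\|\leq1$, we have
\[
\int_0^jH(\phi_j(t))\,dt\leq1/j .
\]
By \eqref{eq:apriori}, a subsequence of $\phi_j(1)$ converges weakly to some $h\in Y$. By compactness, $\phi_j(1+t)\to S(t)h$ strongly along this subsequence for each $t>0$. Thus $\|S(1)h\|=1$. By Fatou's lemma and continuity, $H(S(t)h)=0$ for all $t>0$.

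Let $n<k$ be the least index with $\ip{h}{e_n}\neq0$. As $t\to\infty$, the function $e^{\lambda_nt}S(t)h$ tends to $\ip{h}{e_n}e_n$. This limit is a blocking eigenfunction, which contradicts the definition of $k$.
\end{proof}

\begin{lemma}
\label{lem:steer}
There is a time $T'>0$ such that every $\mu\in\mathcal{P}$ has an admissible control on $[0,T']$ for which $\Pi z(T')=0$.
\end{lemma}
\begin{proof}
The set
\[
\mathcal{R}=\Big\{\Pi\int_0^{T_0}S(T_0-s)(w(s)-b)\,ds:\ w\text{ admissible}\Big\}
\]
is convex and weakly compact in $Y$. Its support function at $\phi_0\in Y$ is $\int_0^{T_0}H(S(t)\phi_0)\,dt$. If $\|h\|\leq1/C_0$, then by \eqref{eq:obs} this function is at least $\ip{\Pi S(T_0)h}{\phi_0}$. The separation theorem gives $\Pi S(T_0)h\in\mathcal{R}$. That is, there is an admissible $w$ with
\begin{equation}
\label{eq:linear}
\Pi\Big(S(T_0)h+\int_0^{T_0}S(T_0-s)(b-w(s))\,ds\Big)=0 .
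\end{equation}

We fix $\varepsilon>0$ and $t_1>0$ below. Use $v=b$ on $[0,t_1]$, so that $z(t_1)=S(t_1)z_0$ by Lemma \ref{lem:cdf}. Suppose that $h=z(t_1)/\varepsilon$ satisfies $\|h\|\leq1/C_0$, and take $w$ as in \eqref{eq:linear}. For $0\leq t\leq T_0$, define
\[
z(t_1+t)=S(t_1+t)z_0+\varepsilon\int_0^tS(t-s)(b-w(s))\,ds .
\]
Then $\Pi z(t_1+T_0)=0$. By Lemma \ref{lem:spec}(c) and $|z_0|\leq1$,
\[
\|z(t_1+t)\|_{C^1}\leq Ct_1^{-3/4}+C\varepsilon T_0^{1/4}\|\vu-\vl\|_\infty .
\]
Choose $\varepsilon\leq\frac12\min f$ so that the second term is at most $\frac14\min f$. Then choose $t_1$ so that the first term is at most $\frac14\min f$ and $\|h\|\leq1/C_0$. Neither choice depends on $\mu$.

On $[t_1,t_1+T_0]$, the function $y=f+z_x$ is bounded, has integral $1$, and satisfies $y\geq\frac12\min f\geq\varepsilon$. Set
\[
v(t_1+t)=b+\frac{\varepsilon}{y(t_1+t)}\,\big(w(t)-b\big).
\]
This is a pointwise convex combination of $b$ and $w(t)$, so it is admissible. Since $(b-v)y=\varepsilon(b-w)$, Lemma \ref{lem:cdf} with initial time $t_1$ shows that $y$ is the mild solution for this control. Take $T'=t_1+T_0$.
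\end{proof}

We can now solve Problem \ref{prob:constr}.

\begin{theorem}
\label{thm:criterion}
Let $\Omega=(0,1)$, let $f$ be a target, and assume \eqref{eq:constr}.

(a) If no eigenfunction is blocking, there is $T_*$ such that every $\mu\in\mathcal{P}$ can be steered to $f$ in every time $T\geq T_*$ by an admissible control.

(b) If $e$ is a blocking eigenfunction and $\ip{z_0}{e}>0$, then no admissible control steers $\mu$ to $f$ in finite time. This applies to $\mu=f+\delta e'$ for all small $\delta>0$.
\end{theorem}
\begin{proof}
In case (a), $\Pi$ is the identity, so Lemma \ref{lem:steer} gives $y(T')=f$. We use $v=b$ afterwards.

In case (b), condition \eqref{eq:blocking} gives $(b-v)e\geq0$ for every admissible $v$. Since $y\geq0$, identity \eqref{eq:modes} shows that $\ip{z(t)}{e}>0$ for all $t$. For small $\delta$, the function $f+\delta e'$ is a probability density, with $z_0=\delta e$.
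\end{proof}

Under a uniform speed limit, the obstruction can be made explicit. We call a nonconstant target a {\it zigzag of order $k\geq1$} if, for one of the two signs,
\begin{equation}
\label{eq:zigzag}
f'(x)/f(x)=\pm M_f\sgn\sin(k\pi x)\quad\text{a.e.}
\end{equation}

\begin{lemma}
\label{lem:zigzag}
Let $f$ be nonconstant and let $\vu=-\vl=M_f$. A blocking eigenfunction of index $k$ exists if and only if $f$ is a zigzag of order $k$. In that case, $\lambda_k=k^2\pi^2+M_f^2/4$.
\end{lemma}
\begin{proof}
Here $e$ is blocking if and only if $b=M_f\sgn e$ a.e. On an interval where $b$ is constant and equal to $\pm M_f$,
\begin{equation}
\label{eq:liouville}
L(\sqrt f\,u)=\sqrt f\,\big(u''-\tfrac14M_f^2u\big).
\end{equation}
Suppose that $e$ is blocking and has index $k$. On each of its $k$ nodal intervals $I$, the function $e/\sqrt f$ is a Dirichlet eigenfunction of $d^2/dx^2$ with no interior zero. Hence
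\[
\lambda_k=\pi^2/|I|^2+M_f^2/4 .
\]
All nodal intervals therefore have length $1/k$. Since $e$ changes sign at each interior zero, \eqref{eq:zigzag} follows.

Conversely, assume \eqref{eq:zigzag} and set $e=\pm\sqrt f\sin(k\pi x)$ with the same sign. The derivative $e'$ is continuous, because the sine vanishes at the jumps of $b$. So $e\in\mathcal{D}(L)$, and $e$ is an eigenfunction by \eqref{eq:liouville}. It has $k-1$ interior zeros and satisfies $b=M_f\sgn e$.
\end{proof}

The main theorem combines these results to answer Problem \ref{prob:cost}.

\begin{theorem}
\label{maintheo}
Let $\Omega\subset\mathbb{R}^d$ be bounded, convex, and open. Let $f\in W^{1,\infty}(\Omega)$ be a probability density with $\inf f>0$, and let $M_f=\|\nabla\log f\|_\infty$.

(i) For every $\mu\in\mathcal{P}$ and $T>0$, some control steers $\mu$ to $f$ in time $T$ and satisfies
\begin{equation}
\label{eq:main}
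\|v\|_\infty\leq\frac{W_\infty(\mu,f)}{T}+M_f .
\end{equation}
Moreover, $V(T,\mu,f)\geq W_\infty(P_T\mu,f)/T$, and
\[
\lim_{T\to0}T\,V(T,\mu,f)=W_\infty(\mu,f).
\]

(ii) Let $\Omega=(0,1)$, and suppose that $f$ is neither constant nor a zigzag. There is $T_*=T_*(f)$ such that every $\mu\in\mathcal{P}$ can be steered to $f$ in every time $T\geq T_*$ by a control with
\[
\|v\|_\infty\leq M_f .
\]

(iii) Let $\Omega=(0,1)$, and suppose that $f$ is a zigzag of order $k$. Set $\Lambda=k^2\pi^2+M_f^2/4$. There are $c,C,T_*>0$, depending only on $f$, such that for all $T\geq T_*$,
\[
ce^{-\Lambda T}\leq\sup_{\mu\in\mathcal{P}}V(T,\mu,f)-M_f\leq Ce^{-\Lambda T}.
\]
\end{theorem}
\begin{proof}
(i) Write $W=W_\infty(\mu,f)$. If $W=0$, take $v=b$. If $M_f=0$, then $P_Tf=f$, and Lemma \ref{lem:transport} applies with $T_1=T$. Otherwise, use Lemma \ref{lem:transport} and then Lemma \ref{lem:reverse}, with
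\[
T_1=\frac{TW}{W+TM_f},\qquad T_2=\frac{T^2M_f}{W+TM_f}.
\]
Then $T_1+T_2=T$, and the two speed bounds, $W/T_1$ and $TM_f/T_2$, both equal $W/T+M_f$.

Next, let $v$ steer $\mu$ to $f$ in time $T$, and let $X$ solve \eqref{eq:SDE}. Let $X'$ be the reflected process with the same starting point and Brownian motion, but with no drift. By \eqref{eq:coupling}, $|X(T)-X'(T)|\leq T\|v\|_\infty$. The laws of $X(T)$ and $X'(T)$ are $f$ and $P_T\mu$, which proves the lower bound. The limit follows from the two bounds and lower semicontinuity, since $P_T\mu\to\mu$ weakly as $T\to0$.

(ii) Apply Lemma \ref{lem:zigzag} and Theorem \ref{thm:criterion}(a) with $\vu=-\vl=M_f$.

(iii) Keep the same bounds. By Lemma \ref{lem:zigzag}, there is a blocking eigenfunction $e$ of index $k$, there is none of any other index, and $\lambda_k=\Lambda$.

For the lower bound, fix $\mu$ with $\ip{z_0}{e}>0$, and let $v$ steer $\mu$ to $f$ in time $T$. By Theorem \ref{thm:criterion}(b), $\delta=\|v\|_\infty-M_f$ is positive. Since $be=M_f|e|$, we have $(b-v)e\geq-\delta|e|$. As $y(s)$ is a probability density, \eqref{eq:modes} gives
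\[
0=e^{\Lambda T}\ip{z(T)}{e}\geq\ip{z_0}{e}-\delta\,\|e/f\|_\infty\,\frac{e^{\Lambda T}}{\Lambda}.
\]
Thus $\delta\geq ce^{-\Lambda T}$.

For the upper bound, take any $\mu$ and use the control of Lemma \ref{lem:steer} on $[0,T']$. Then $|z(T')|\leq1$, and $z(T')$ is orthogonal to $e_n$ for $n<k$. By Lemma \ref{lem:spec}(c), the function $u(t)=S(t-T')z(T')$ satisfies
\[
\|u(t)\|_{C^1}\leq C\|u(t-1)\|\leq Ce^{-\Lambda t},\qquad t\geq T'+1 .
\]
Let $T\geq T'+2$, and use $v=b$ on $[T',T-1]$, so that $z=u$ there. On $[T-1,T]$, define
\[
z(t)=(T-t)u(t),\qquad y=f+z_x,\qquad v=b+u/y .
\]
If $T$ is large, independently of $\mu$, then $y\geq\frac12\min f$ and $|v|\leq M_f+Ce^{-\Lambda T}$. Since $z_t=Lz-u=Lz+(b-v)y$, Lemma \ref{lem:cdf} shows that $y$ is the mild solution. It satisfies $y(T)=f$.
\end{proof}

\begin{remark}
(\textbf{Sharpness of the constants})
Suppose that $V(T,\mu,f)\leq\alpha W_\infty(\mu,f)/T+\beta M_f$ for all $T$, $\mu$, and $f$ on $(0,1)$. Letting $T\to0$ in (i) gives $\alpha\geq1$. Letting $T\to\infty$ in (iii) gives $\beta\geq1$. The bound in (ii) is the least possible for a control that must also hold $f$ after time $T$.
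\end{remark}

\begin{remark}
(\textbf{Localized actuation})
Let $E\subset(0,1)$ have positive measure, let $\delta>0$, and take $\vu=b+\delta\mathbf{1}_E$ and $\vl=b-\delta\mathbf{1}_E$. No eigenfunction is blocking, since eigenfunctions have finitely many zeros. By Theorem \ref{thm:criterion}, an arbitrarily small perturbation of $b$, supported in $E$, steers every initial measure exactly to $f$ in a common finite time.
\end{remark}

Under a speed limit $M>M_f$, part (i) bounds the arrival time by $W_\infty(\mu,f)/(M-M_f)$. At the critical limit $M=M_f$, the time $T_*$ in part (ii) comes from the compactness argument of Lemma \ref{lem:obs}, and we do not have an explicit bound for it.

\section{CONCLUSION}

For Lipschitz targets with a positive lower bound, we have obtained exact controllability from arbitrary probability measures on bounded convex domains, with the explicit speed bound \eqref{eq:main}. On the interval, both of its constants are optimal, and the speed that holds a nonconstant target also suffices to reach it from every initial measure in large time, except for the zigzags. We have not treated nonconvex domains, or the critical speed limit in higher dimensions, where the distribution function is no longer available.

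\section{APPENDIX}

In this section, $c$ and $C$ depend only on $f$.

\subsection[]{Proof of Lemma~\ref{lem:spec}}
\speclemma*
\begin{proof}
We may assume that $e_n'(0)>0$. Introduce Pr\"ufer variables by $e_n=\rho_n\sin\theta_n$ and $e_n'=\sqrt{\lambda_n}\,\rho_n\cos\theta_n$, with $\rho_n>0$ and $\theta_n(0)=0$. Then
\[
\theta_n'=\sqrt{\lambda_n}-\tfrac12b\sin2\theta_n,\qquad\rho_n'=b\rho_n\cos^2\theta_n ,
\]
and $\theta_n(1)=n\pi$ by Sturm's theorem. The first equation gives $|\sqrt{\lambda_n}-n\pi|\leq M_f/2$. Gronwall's inequality for $\theta_{n+1}-\theta_n$ gives
\[
\pi\leq e^{M_f}\big(\sqrt{\lambda_{n+1}}-\sqrt{\lambda_n}\big).
\]
Since $\lambda_1>0$, this proves (a).

The second equation gives $\max\rho_n\leq e^{M_f}\min\rho_n$. Also, $\|\rho_n\|^2=\|e_n\|^2+\|e_n'\|^2/\lambda_n=2$. Hence $c\leq\rho_n\leq C$. Together with $e_n''=be_n'-\lambda_ne_n$, this yields
\begin{equation}
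\label{eq:eigbounds}
|e_n|+|e_n'|\geq c,\qquad|e_n^{(j)}|\leq Cn^j\quad(j=0,1,2).
\end{equation}
Let $a$ be the left endpoint of $I$ and let $0<l\leq1/N$. By Taylor's formula and the equivalence of norms on affine functions,
\begin{align*}
\int_a^{a+l}|e_n|\,dx&\geq c\big(l|e_n(a)|+l^2|e_n'(a)|\big)-CN^2l^3\\
&\geq cl^2-CN^2l^3 .
\end{align*}
Taking $l$ to be a small multiple of $N^{-2}$ proves (b).

Part (c) follows from the eigenfunction expansion, \eqref{eq:eigbounds}, the Cauchy-Schwarz inequality, and the bound $\sum_nn^2e^{-2\lambda_nt}\leq Ct^{-3/2}$.
\end{proof}

\subsection[]{Proof of Theorem~\ref{thm:onesided}}
\onesided*
\begin{proof}
Write $\mathcal{O}=\int_0^2\int_E\phi_-\,dx\,dt$. Fix a Lebesgue density point $x_*\in(0,1)$ of $E$, and let $m\geq2$ be an integer, to be chosen in Step 4. For an integer $N\geq2$, set
\begin{align*}
I_i&=\Big[x_*+\frac iN,\ x_*+\frac{i+1}N\Big),\quad-m-1\leq i\leq m,\\
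J&=\Big[x_*-\frac mN,\ x_*+\frac mN\Big].
\end{align*}
For all large $N$, depending on $m$ and $E$, each $I_i$ lies in $(0,1)$ and satisfies $|E\cap I_i|\geq1/(2N)$. Take such an $N$ and any $\tau$ with $N^{-1/2}\leq\tau\leq1/2$. Define
\[
\mathcal{N}=\int_{2\tau}^{4\tau}\!\!\int_J\phi_-\,dx\,dt,\qquad
\mathcal{I}=\int_{2\tau}^{4\tau}\!\!\int_{I_0}|\phi|\,dx\,dt .
\]
The proof exploits a gap between two rates. Up to the error $\mathcal{O}$, the negative part of $\phi$ on $J$ decays at a rate of order $N^2$, whereas a positive solution on $J$ decays at a rate of order at most $N^2/m^2$.

\smallskip
{\it Step 1: the negative part on $J$.} We claim that
\begin{equation}
\label{eq:step1}
\mathcal{N}\leq Cm\big(e^{-cN^2\tau}\|\phi(\tau)\|+\mathcal{O}\big).
\end{equation}
By averaging over $E\cap I_i$, choose $x_i\in E\cap I_i$ with
\begin{equation}
\label{eq:points}
\int_0^2\phi_-(x_i,t)\,dt\leq2N\mathcal{O}.
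\end{equation}
The $2m+1$ intervals $[x_i,x_{i+1}]$ cover $J$ and have length at most $2/N$. Let $[\alpha,\beta]$ be one of them, and let $\zeta$ solve $L\zeta=-1$ there, with $\zeta(\alpha)=\zeta(\beta)=0$. Since $(\zeta'/f)'=-1/f$ and $\zeta'$ vanishes somewhere,
\[
|\zeta'|\leq C/N,\qquad0\leq\zeta\leq C/N^2 .
\]
If $\Phi$ is smooth and convex, then $\partial_t\Phi(\phi)\leq L\Phi(\phi)$. Multiply this by $\zeta/f$, integrate by parts on $[\alpha,\beta]$, and let $\Phi(r)\to r_-$ uniformly. The function $a(t)=\int_\alpha^\beta\phi_-\zeta/f\,dx$ is locally Lipschitz for $t>0$, and we obtain
\begin{equation}
\label{eq:kato}
a'+\int_\alpha^\beta\frac{\phi_-}{f}\,dx\leq\frac CN\big(\phi_-(\alpha,t)+\phi_-(\beta,t)\big)
\end{equation}
for a.e. $t$. By \eqref{eq:points}, the right-hand side has integral at most $C\mathcal{O}$ over $(0,2)$. The integral on the left is at least $cN^2a$. Therefore
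\[
a(2\tau)\leq e^{-cN^2\tau}a(\tau)+C\mathcal{O},\qquad a(\tau)\leq C\|\phi(\tau)\|.
\]
Integrating \eqref{eq:kato} over $(2\tau,4\tau)$ gives
\[
\int_{2\tau}^{4\tau}\!\!\int_\alpha^\beta\frac{\phi_-}{f}\,dx\,dt\leq a(2\tau)+C\mathcal{O}.
\]
Summing over the intervals proves \eqref{eq:step1}.

\smallskip
{\it Step 2: the absolute value on $I_0$.} Let $\kappa=\pi N/(2m)$ and $\omega=2\kappa^2+M_f^2$. We claim that
\begin{equation}
\label{eq:step2}
\mathcal{I}\leq CN^2e^{2\omega\tau}\big(\|\phi(4\tau)\|+\mathcal{N}\big).
\end{equation}
Put $\vartheta=\kappa(x-x_*)$, and let $\eta=\cos^2\vartheta$ on $J$ and $\eta=0$ elsewhere. Then $\eta\in\mathcal{D}(L)$, and $\eta\geq1/2$ on $I_0$. The function $g=L\eta+\omega\eta$ vanishes outside $J$, and on $J$ it equals
\[
2\kappa^2\sin^2\vartheta+2\kappa b\sin\vartheta\cos\vartheta+M_f^2\cos^2\vartheta .
\]
Since $|b|\leq M_f$, we have $0\leq g\leq CN^2$. It follows that
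\[
\frac{d}{dt}\big(e^{\omega t}\ip{\phi}{\eta}\big)=e^{\omega t}\ip{\phi}{g}\geq-CN^2e^{\omega t}\int_J\phi_-\,dx .
\]
For $t\in[2\tau,4\tau]$, integration over $(t,4\tau)$ gives
\[
\ip{\phi(t)}{\eta}\leq Ce^{2\omega\tau}\big(\|\phi(4\tau)\|+N^2\mathcal{N}\big).
\]
Now write $|\phi|=\phi+2\phi_-$ and integrate in $t$ to obtain \eqref{eq:step2}.

\smallskip
{\it Step 3: from $I_0$ to the whole interval.} We claim that
\begin{equation}
\label{eq:step3}
\|\phi(2\tau)\|\leq N^{CN}\big(\mathcal{I}+e^{-cN^2\tau}\|\phi(\tau)\|\big).
\end{equation}
For $s\geq0$, write $\phi(2\tau+s)=p(s)+r(s)$, where
\[
p(s)=\sum_{n\leq N}d_ne^{-\lambda_ns}e_n,\qquad d_n=\ip{\phi(2\tau)}{e_n}.
\]
By Lemma \ref{lem:spec}(a),
\[
\|r(s)\|\leq\|r(0)\|\leq e^{-cN^2\tau}\|\phi(\tau)\|.
\]
Let $\sigma=N^{-2}$ and $\nu_n=e^{-\lambda_n\sigma}$. The same lemma gives $c\leq\nu_n\leq1$ and $|\nu_n-\nu_l|\geq c\sigma$ for distinct $n,l\leq N$. Fix $n\leq N$ and consider the polynomial
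\[
Q(\nu)=\prod_{l\leq N,\ l\neq n}(\nu-\nu_l)=\sum_{i=0}^{N-1}q_i\nu^i .
\]
It satisfies $|q_i|\leq2^N$ and $|Q(\nu_n)|\geq(c\sigma)^{N-1}$, and
\[
\sum_{i=0}^{N-1}q_i\,p(s+i\sigma)=Q(\nu_n)\,d_ne^{-\lambda_ns}e_n .
\]
Take the $L^1$ norm of this identity over $I_0\times(0,\sigma)$. By Lemma \ref{lem:spec}(b) and $N\sigma\leq2\tau$,
\begin{align*}
(c\sigma)^NN^{-4}|d_n|&\leq2^N\int_0^{N\sigma}\!\!\int_{I_0}|p|\,dx\,ds\\
&\leq2^N\big(\mathcal{I}+C\|r(0)\|\big).
\end{align*}
Since $\|\phi(2\tau)\|\leq\sum_{n\leq N}|d_n|+\|r(0)\|$, this proves \eqref{eq:step3}.

\smallskip
{\it Step 4: an inequality at three times.} Combine \eqref{eq:step1}, \eqref{eq:step2}, and \eqref{eq:step3}. There is $\gamma>0$, depending only on $f$ and not on $m$, such that
\begin{multline*}
\|\phi(2\tau)\|\leq mN^{CN}e^{2\omega\tau}\Big(\|\phi(4\tau)\|+\mathcal{O}\\
+e^{-2\gamma N^2\tau}\|\phi(\tau)\|\Big).
\end{multline*}
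Here $2\omega\tau\leq\pi^2N^2\tau/m^2+M_f^2$. Fix $m\geq2$ with $\pi^2/m^2\leq\gamma/32$. Since $N^2\tau\geq N^{3/2}$, the prefactor is at most $e^{\gamma N^2\tau/16}$ for large $N$. Thus there is $N_0$, depending only on $f$ and $E$, such that
\begin{multline}
\label{eq:three}
\|\phi(2\tau)\|\leq e^{\gamma N^2\tau/16}\big(\|\phi(4\tau)\|+\mathcal{O}\big)\\
+e^{-\gamma N^2\tau}\|\phi(\tau)\|
\end{multline}
whenever $N\geq N_0$ and $N^{-1/2}\leq\tau\leq1/2$. We may also assume that $e^{-3\gamma N_0^2/8}\leq1/4$.

\smallskip
{\it Step 5: iteration.} For $j\geq0$, set
\[
a_j=\|\phi(2^{1-j})\|,\quad A_j=\gamma N_0^2\,8^j,\quad w_j=e^{-A_j/8}.
\]
For $j\geq1$, inequality \eqref{eq:three} with $\tau=2^{-j}$ and $N=4^jN_0$ reads
\[
a_j\leq e^{A_j/16}(a_{j-1}+\mathcal{O})+e^{-A_j}a_{j+1}.
\]
Since $w_{j-1}=e^{-A_j/64}$ and $w_{j+1}=e^{-A_j}$, we get
\begin{multline*}
w_ja_j\leq e^{-3A_j/64}\,w_{j-1}(a_{j-1}+\mathcal{O})\\
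+e^{-A_j/8}\,w_{j+1}a_{j+1}.
\end{multline*}
Both exponential factors are at most $1/4$. The supremum $\Sigma=\sup_{j\geq1}w_ja_j$ is finite, because $a_j\leq\|\phi_0\|$. It therefore satisfies
\[
\Sigma\leq\tfrac14(\Sigma+a_0+\mathcal{O})+\tfrac14\Sigma .
\]
Hence $w_1a_1\leq\Sigma\leq\frac12(a_0+\mathcal{O})$. As $a_1=\|\phi(1)\|$ and $a_0=\|\phi(2)\|$, the theorem follows with $C_E=1/(2w_1)$.
\end{proof}

\end{document}
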